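# The Capacity of Multi-Level Matcher Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper bounds the zero-error capacity of Matcher Neural Networks whose $n$ features take $q\ge3$ levels. The stored patterns are chosen by the designer, and any $\delta n$ features may be lowered by any amount. The critical omission rate is $\delta_q=(q-1)/2q$. Below it, for fixed $q$, the exponential rate obeys the first linear programming bound for codes of distance $2\delta n$, although the patterns need not be that far apart. At $\delta_q$ the capacity is superlinear and at most $\exp(O(\ln^{3/2}n))$ for fixed $q$, and it is $n^{\Theta(q)}$ for $\ln n\le q\le n^{1/7}$. At $\delta_q+\epsilon$, a matcher with fixed priorities has capacity $\Theta_q(\epsilon^{-(q+1)/2})$ for long patterns.

## 1 Introduction

A sensor often reports how strongly a feature is present, and a fault weakens the reading. An omission error then replaces a level by a lower one. Lu and Revesz [10] compared Matcher Neural Networks (MNNs) with Hamming Neural Networks (HNNs) for random binary patterns under omission errors. They left the extension to analog data and to two-sided errors for future work. Here we treat patterns with $q$ levels and require that every legal input be recalled correctly.

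For binary patterns this zero-error problem reduces to ordinary coding theory [2]. Two binary patterns of equal weight differ upward and downward equally often. After fixing the weight, correcting $\delta n$ omissions therefore requires Hamming distance above $2\delta n$.

With three levels the reduction fails. The patterns $012$ and $120$ use the same levels, but the second is higher in two positions and lower in one. Such cyclic differences let an MNN separate patterns that are too close for an HNN. The question is how much capacity they provide.

The closest earlier result is due to Gowers and Long [5, Theorem 1.15], whose comparable sets of tuples are exactly the sets that an MNN can store. They located the critical rate
$$\delta_q=\frac{q-1}{2q}.$$
The largest such sets grow exponentially in $n$ below this rate, grow at least linearly at it, and are bounded above it. We give quantitative results in all three ranges.

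* **Below $\delta_q$.** For fixed $q$, the exponential rate satisfies the first linear programming bound [1, 11] for relative distance $2\delta$ (Theorem 3.2). At $\delta_q-\epsilon$ it is therefore $\epsilon^{2+o(1)}$. Shortening applied to [5] gives only $O(\epsilon)$. The same bound covers a mixture of omissions and commissions.
* **At $\delta_q$.** For every fixed $q\ge3$ the capacity is superlinear and at most quasi-polynomial. For $\ln n\le q\le n^{1/7}$ it is $n^{\Theta(q)}$ (Theorem 4.3). An HNN stores at most $n+1$ patterns here, if $\delta_qn$ is an integer.
* **At $\delta_q+\epsilon$.** If competing matches are resolved by a fixed priority list, the capacity for fixed $q$ and large $n$ has exact order $\epsilon^{-(q+1)/2}$ (Theorem 4.2). For $q=3,4,5$ the original recall rule stores polynomially more (Theorem 4.1).

The exponent $(q+1)/2$ extends the binary exponent $3/2$ of Lebedev, Lebedev and Polyanskii [9] and Polyanskii and Zhang [14]. For fixed priorities and $\delta>1/2$, Sawin and Tao proved the bound $q^{1/(2\delta-1)}$ by Fourier analysis (see [3, Proposition 1.6]). It says nothing near $\delta_q$.

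The first result rests on a strengthening of the linear programming bound: the two close words that it produces can be chosen with nearly symmetric joint statistics (Theorem 3.1). Komlós [8] showed that every large family contains a nearly symmetric pair, and Wang et al. [15] used such symmetry to decide when positive rates are possible. Our task is to find a pair that is both symmetric and close.

Section 2 defines the networks. Sections 3 and 4 analyze the capacity below the critical rate and from the critical rate on. Section 5 makes the comparison with HNNs, and Section 6 states what remains open.

## 2 Basic Definitions

Let $Q=\{0,\dots,q-1\}$ with $q\ge3$, and let $V_n=Q^n$. The symbols $c_q$ and $C_q$ denote positive constants that depend only on $q$ and may change from line to line. We abbreviate "positive semidefinite" to PSD. Entrywise products and complex conjugates of PSD matrices are PSD, and the entries of a PSD matrix have a nonnegative sum.

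**Definition 2.1** For $X,Y\in V_n$, the *asymmetric distance* $h(X,Y)$ is the number of positions $l$ with $x_l>y_l$. The Hamming distance is $d(X,Y)=h(X,Y)+h(Y,X)$. We say that $Y$ *matches* $X$ if $h(X,Y)=0$. A vector $X_0$ is a *legal input* for $X$ at omission rate $\delta$ if $X$ matches $X_0$ and $h(X,X_0)\le\delta n$. □

We consider three recall rules for an input $X_0$.

1. An MNN returns a matching stored pattern $X$ that minimizes $h(X,X_0)$.
2. A *priority matcher* returns the first matching pattern in a fixed list.
3. An HNN returns a stored pattern $X$ that minimizes $d(X,X_0)$.

Ties are broken at random. For binary patterns, rules 1 and 3 are those of [10].

**Definition 2.2** A network *stores* a set if it recalls each member with certainty from each of its legal inputs. Its *absolute capacity* is the size of the largest subset of $V_n$ that it can store. We write $M_q(n,\delta)$, $P_q(n,\delta)$ and $A_q(n,\delta)$ for the capacities under rules 1, 2 and 3. The *exponential rate* of the MNN is
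$$\gamma_q(\delta)=\limsup_{n\to\infty}\frac1n\log_qM_q(n,\delta).\qquad\square$$

**Lemma 2.1** Let $t=\lfloor\delta n\rfloor$. The list $X_1,\dots,X_N$ is stored

1. by an MNN if and only if $\max\{h(X_a,X_b),h(X_b,X_a)\}>t$ for all $a\ne b$;
2. by a priority matcher if and only if $h(X_b,X_a)>t$ for all $a<b$;
3. by an HNN if and only if $d(X_a,X_b)>2t$ for all $a\neq b$.

In particular, $P_q\le M_q$ and $A_q\le M_q$.

**Proof.** Write $X\wedge Y$ for the coordinatewise minimum. It is legal for $X$ exactly when $h(X,Y)\le t$. If both $X$ and $Y$ match $X_0$, then $h(X,Y)\le h(X,X_0)$. These two observations give parts 1 and 2.

The condition in part 3 is sufficient by the triangle inequality. Suppose that $d(X,Y)\le2t$ and $h(X,Y)\ge h(Y,X)$. If $h(X,Y)\le t$, then $X\wedge Y$ is legal for both patterns. Otherwise lower $X$ to $Y$ in $t$ positions. The resulting input is at least as close to $Y$ as to $X$. □

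**Example 2.1** An MNN stores $012012$, $120120$ and $201201$ at $\delta=1/2$. No priority list stores all three, and an HNN cannot store two of them. □

We also need the functions
$$H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x),$$
$$k_q(x)=\frac1q\Big(\sqrt{(q-1)(1-x)}-\sqrt x\Big)^2,\qquad I_{LP}(x)=H_q(k_q(x)).$$
The function $k_q$ is a decreasing involution of $[0,2\delta_q]$. The function $I_{LP}$ is the first linear programming bound on the rate of a code with relative distance $x$.

## 3 A Capacity Analysis Below the Critical Rate

For $X,Y\in V_n$, let $\tau(u,v)$ be the fraction of positions with $x_l=u$ and $y_l=v$. Call the pair *$\sigma$-symmetric* if $|\tau(u,v)-\tau(v,u)|\le\sigma$ for all $u,v$.

**Lemma 3.1** For every $q$ and $\sigma>0$ there is an $\eta>0$, independent of $n$, with the following property. Let $\mathcal C\subseteq V_n$. Let $W$ be a PSD matrix indexed by $\mathcal C$, with nonnegative entries summing to $1$ and with trace at most $\eta$. Then $\mathcal C$ contains a $\sigma$-symmetric pair $X\ne Y$ with
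$$d(X,Y)\le\sum_{X',Y'}W(X',Y')\,d(X',Y')+\sigma n.$$

**Proof.** For levels $u<v$ put
$$z_{uv}(X,Y)=1-\frac{d(X,Y)}n+i\big(\tau(u,v)-\tau(v,u)\big).$$
This is the average over positions of
$$\overline{f(x_l)}f(y_l)+\mathbf 1[x_l=y_l\notin\{u,v\}],\qquad f=\mathbf 1_u+i\mathbf 1_v.$$
Thus each $z_{uv}$ is PSD with unit diagonal. All of them have the same real part, which we call $\alpha$.

Regard $W$ as a probability distribution on pairs, and consider the law of the vector $z=(z_{uv})$. Every monomial in the $z_{uv}$ and $\bar z_{uv}$ has nonnegative expectation, because that expectation is the sum of the entries of a PSD matrix.

Suppose that the lemma fails along a sequence of examples with traces tending to zero. A subsequence of the laws converges weakly to a probability measure $m$ on the closed unit polydisc. All mixed moments of $m$ are nonnegative. Put $\alpha_0=\int\alpha\,dm$. Far along the subsequence, only diagonal pairs can lie in the open set
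$$U=\{\alpha>\alpha_0-\sigma/2,\ \ |\operatorname{Im}z_{uv}|<\sigma\text{ for all }u<v\}.$$
Hence $m(U)=0$.

Let $G(z)=\sum_{u<v}|1+z_{uv}|^2$. Each power $G^j$ has nonnegative coefficients as a polynomial in $z$ and $\bar z$. Multiplying the coordinates of $z$ by fixed unit complex numbers therefore cannot increase $\int G^j\,dm$. Take $j$th roots, let $j\to\infty$, and maximize over these multipliers. This gives
$$\max_{\operatorname{supp}m}\ \sum_{u<v}(1+|z_{uv}|)^2\le\max_{\operatorname{supp}m}G.\tag{1}$$

Let $z^*$ attain the right side. Applying (1) at $z^*$ shows that every $z^*_{uv}$ is real and nonnegative. Applying it at a support point with $\alpha\ge\alpha_0$ shows that their common value is at least $\alpha_0$. So $z^*\in U\cap\operatorname{supp}m$, a contradiction. □

**Theorem 3.1** Fix $q$, $0<\Delta<2\delta_q$, $R>I_{LP}(\Delta)$ and $\sigma>0$. For large $n$, every $\mathcal C\subseteq V_n$ with $|\mathcal C|\ge q^{Rn}$ contains a $\sigma$-symmetric pair $X\ne Y$ with $d(X,Y)\le\Delta n$.

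**Proof.** We take $W$ from the eigenfunction proof of the linear programming bound [12]. Choose $\kappa\in(k_q(\Delta),2\delta_q)$ with $H_q(\kappa)<R$. Then $k_q(\kappa)<\Delta$.

Let $\mathcal B$ be the Hamming ball of radius $\lfloor\kappa n\rfloor$ about $0$ in $\mathbb Z_q^n$. Let $\lambda$ be the largest adjacency eigenvalue of the Hamming graph restricted to $\mathcal B$. Its positive eigenfunction $f$ depends only on Hamming weight. Extend $f$ by zero outside $\mathcal B$.

On normalized indicators of spheres, the adjacency operator is tridiagonal. Its diagonal entries are $j(q-2)$, and its off-diagonal entries are $\sqrt{(q-1)(j+1)(n-j)}$. Testing it on the sum of the last $\lfloor\sqrt n\rfloor$ basis vectors gives
$$\lambda/n\ge(q-2)\kappa+2\sqrt{(q-1)\kappa(1-\kappa)}-o(1)=q-1-qk_q(\kappa)-o(1).$$

With $\omega=e^{2\pi i/q}$, define the real PSD kernel
$$\Phi(X,Y)=\sum_u f(u)\,\omega^{u\cdot(Y-X)}.$$
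Let $W$ be the entrywise square $\Phi^2$ on $\mathcal C\times\mathcal C$, normalized to have sum $1$. The Fourier coefficients of $\Phi^2$ are nonnegative, and the constant one is $\sum f^2$. Therefore
$$\operatorname{tr}W\le\frac{|\mathcal C|(\sum f)^2}{|\mathcal C|^2\sum f^2}\le\frac{|\mathcal B|}{|\mathcal C|}\to0.$$

Multiplication by $(q-1)n-q\,d(X,Y)$ acts on Fourier coefficients as the adjacency operator of the whole Hamming graph. That operator maps $f$ to a function that is at least $\lambda f$ everywhere. Hence $((q-1)n-qd-\lambda)\Phi$ is PSD, and so is its entrywise product with $\Phi$. Summing over $\mathcal C\times\mathcal C$ yields
$$\sum W\,d\le\frac{(q-1)n-\lambda}{q}\le(k_q(\kappa)+o(1))\,n.$$
Now apply Lemma 3.1, first decreasing $\sigma$ below $\Delta-k_q(\kappa)$. □

**Theorem 3.2** For fixed $q$ and $0<\delta<\delta_q$,
$$1-H_q(2\delta)\le\gamma_q(\delta)\le I_{LP}(2\delta).$$
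More generally, suppose that $\delta n$ features may be lowered and $\xi n$ raised, where $0<\delta+\xi<\delta_q$. Then the best exponential rate over all recall rules satisfies the same bounds with $\delta+\xi$ in place of $\delta$.

**Proof.** The lower bounds come from Gilbert–Varshamov codes and Lemma 2.1.

Let $R>I_{LP}(2\delta+2\xi)$. By continuity, $R>I_{LP}(\Delta)$ for some $\Delta<2\delta+2\xi$. Theorem 3.1 with small $\sigma$ gives, for large $n$, two patterns $X,Y$ whose asymmetric distances are both at most $\lfloor\delta n\rfloor+\lfloor\xi n\rfloor$.

Among the positions with $x_l>y_l$, lower $X$ in at most $\delta n$ and raise $Y$ in at most $\xi n$, so that the patterns agree there. Treat the positions with $y_l>x_l$ in the same way, with the roles exchanged. Both patterns produce the same input, so no rule recalls both. □

Two limits follow directly. For fixed $q$ and small $\epsilon$,
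$$c_q\epsilon^2\le\gamma_q(\delta_q-\epsilon)\le C_q\epsilon^2\ln(1/\epsilon).$$
For fixed $0<\delta<1/2$, both bounds tend to $1-2\delta$ as $q\to\infty$. Thus the function $I_m(\delta)=1-2\delta$ of [10] is the exponential rate in the analog limit.

## 4 Capacity At and Above the Critical Rate

Put $\varphi=\pi/q$ and
$$s(z)=\cot\varphi\,\operatorname{Im}z-\operatorname{Re}z.$$

**Definition 4.1** Let $g$ be a complex PSD matrix with diagonal entries at most $1$. It is *$\eta$-separated* if $\max\{s(g_{ab}),s(g_{ba})\}\ge\eta$ for all $a\ne b$. It is *$\eta$-ordered* if $s(g_{ab})\ge\eta$ for all $a<b$. □

Reading a list of patterns at a uniformly random position gives $Q$-valued random variables $x_1,\dots,x_N$. For any such variables, let $\mu_a=\mathbb Ex_a/q$, and let $p_a$ be the distribution of $x_a$ minus the uniform distribution. Put
$$B(p,p')=\sum_{u<v}p(u)p'(v).$$
In the Euclidean norm, $|B(p,p')|\le q|p||p'|$. Also $B(p,p)=-|p|^2/2$ whenever $p$ has sum zero.

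**Lemma 4.1** There are PSD matrices $z$ and $z^\circ$, with diagonal entries at most $1$, such that
$$\Pr(x_b>x_a)=\delta_q+\mu_b-\mu_a+\delta_q\,s(z_{ab}),\tag{2}$$
$$\Pr(x_b>x_a)=\delta_q+\mu_b-\mu_a+B(p_a,p_b)+\delta_q\,s(z^\circ_{ab}).\tag{3}$$

**Proof.** For $|k|<q$, the function $\psi(k)=\mathbf 1[k>0]-\delta_q-k/q$ depends only on $k$ modulo $q$. It has mean zero and satisfies $\psi(k+1)-\psi(k)=\mathbf 1[k\equiv0]-1/q$. Hence
$$\psi(k)=\frac1q\sum_{j=1}^{q-1}\frac{\omega^{jk}}{\omega^j-1}=\frac1{2q}\sum_{j=1}^{q-1}\big(\cot(j\varphi)\operatorname{Im}\omega^{jk}-\operatorname{Re}\omega^{jk}\big).$$
Let $w^{(j)}_{ab}=\mathbb E\,\omega^{j(x_b-x_a)}$ and
$$z=\frac1{q-1}\sum_{j=1}^{q-1}\Big(\operatorname{Re}w^{(j)}+i\,\frac{\cot j\varphi}{\cot\varphi}\operatorname{Im}w^{(j)}\Big).\tag{4}$$
Each summand is a convex combination of the PSD matrix $w^{(j)}$ and its conjugate. This proves (2).

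Define $z^\circ$ by (4), with $w^{(j)}$ replaced by the covariance matrix of the variables $\omega^{jx_a}$. For independent copies of $x_a$ and $x_b$, the probability in (2) equals $\delta_q+\mu_b-\mu_a+B(p_a,p_b)$. Subtracting (2) for these copies from (2) itself gives (3). □

The next two lemmas bound the size of such matrices. The two after them pass back from matrices to patterns and supply examples.

**Lemma 4.2** An $\eta$-ordered $N\times N$ matrix with $\eta>0$ has $N\le2(1+1/\eta)^{q/2}$.

**Lemma 4.3** An $\eta$-separated $N\times N$ matrix with $0<\eta\le1$ has
$$N\le(4/\eta)^{4q-1+3\sqrt{q\ln(4/\eta)}}.$$

**Lemma 4.4** Suppose that an $\eta$-separated $N\times N$ matrix exists, where $0<\eta\le1$. Let $N'=N\lceil\eta^{-1/2}\rceil$. If $n\ge(50q/\eta)^2\ln N'$, then
$$M_q\Big(n,\delta_q+\frac{\eta}{50q}\Big)\ge N'.$$
If the matrix is $\eta$-ordered, the same holds for $P_q$.

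**Lemma 4.5** The following $N\times N$ matrices exist:

1. an $\eta$-ordered matrix with $\eta=N^{-2/q}/144$, for every $N$;
2. an $\eta$-separated matrix with $\eta=(3N)^{-1/2}$, when $N\ge2$ is a power of two;
3. an $\eta$-separated matrix with $\eta=1/(3m)$ and $N=m^3+1$, when $q\ge4$ and $m$ is an odd power of two.

**Proofs.** See Appendix. □

Define $e_3=5/2$, $e_4=e_5=7/2$, and $e_q=(q+1)/2$ for $q\ge6$.

**Theorem 4.1** Let $0<\epsilon<1/2$. For every $n$,
$$M_q(n,\delta_q+\epsilon)\le(4/\epsilon)^{4q+3\sqrt{q\ln(4/\epsilon)}}.$$
For $n\ge C_q\epsilon^{-2}\ln(1/\epsilon)$, we have $M_q(n,\delta_q+\epsilon)\ge c_q\epsilon^{-e_q}$.

**Proof.** Sort the stored patterns by $\mu$ into at most $4/\epsilon$ intervals of length $\epsilon/2$. By Lemma 2.1 and (2), the matrix $z$ is $\epsilon$-separated on each class. Lemma 4.3 gives the upper bound.

For the lower bound we may assume that $\epsilon$ is small in terms of $q$. Use part 2 of Lemma 4.5 for $q=3$, part 3 for $q=4,5$, and part 1 otherwise. Take the largest matrix in that family with $\eta\ge50q\epsilon$. Then $\eta\le C_q\epsilon$, so $N'$ has order $\epsilon^{-e_q}$. Apply Lemma 4.4. □

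**Theorem 4.2** Let $0<\epsilon<1/2$ and $n\ge C_q\epsilon^{-2}\ln(1/\epsilon)$. Then
$$c_q\epsilon^{-(q+1)/2}\le P_q(n,\delta_q+\epsilon)\le C_q\epsilon^{-(q+1)/2}.$$
The upper bound holds for every $n$.

**Proof.** The lower bound follows as above from part 1 of Lemma 4.5.

For the upper bound, tile the space of vectors on $Q$ with sum zero by cubes of diameter $r=\sqrt\epsilon/(2q)$. Index the cubes by $k\in\mathbb Z^{q-1}$, with cube $0$ containing the origin. Sort the patterns by the cube containing $p_a$. Within one cube $\mu$ varies by at most $\sqrt\epsilon$. We can therefore split its patterns into at most $6\epsilon^{-1/2}$ classes, in each of which $\mu$ varies by at most $\epsilon/4$.

For $a<b$ in one class,
$$B(p_a,p_b)\le-\frac{|p_a|^2}2+qr|p_a|\le-\frac{|p_a|^2}4+\frac\epsilon4.$$
Lemma 2.1 and (3) now give
$$s(z^\circ_{ab})\ge\frac\epsilon2+\frac{|p_a|^2}4\ge c_q\epsilon(1+|k|^2).$$
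The middle expression is at most $1$. By Lemma 4.2, the class has at most $C_q(\epsilon(1+|k|^2))^{-q/2}$ members. Hence
$$N\le C_q\epsilon^{-(q+1)/2}\sum_{k\in\mathbb Z^{q-1}}(1+|k|^2)^{-q/2},$$
and the sum converges. □

**Theorem 4.3** For fixed $q\ge3$ and large $n$,
$$c_q\Big(\frac n{\ln n}\Big)^{e_q/2}\le M_q(n,\delta_q)\le\exp\big(C_q\ln^{3/2}n\big).$$
For large $n$ and all $q$ with $\ln n\le q\le n^{1/7}$,
$$n^{q/8}\le P_q(n,\delta_q)\le M_q(n,\delta_q)\le n^{9q}.$$

**Proof.** Since $\delta_qn$ is a multiple of $1/(2q)$, the rates $\delta_q$ and $\delta_q+1/(3qn)$ allow the same inputs. Theorem 4.1 with $4/\epsilon=12qn$ gives both upper bounds. For the second, use $12qn\le n^{1.2}$ and $\ln(12qn)\le1.2q$.

The first lower bound is Theorem 4.1 with $\epsilon=C_q\sqrt{(\ln n)/n}$. For the second, take $N=\lceil n^{q/8}\rceil$ in part 1 of Lemma 4.5. Then $1/\eta\le288n^{1/4}$ and $\ln N'\le q\ln n$. The length required by Lemma 4.4 is $O(q^3\sqrt n\ln n)=o(n)$. □

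## 5 Comparison with Hamming Neural Networks

By Lemma 2.1, an HNN stores exactly the ordinary codes of distance $2t+1$. The Plotkin and Singleton bounds therefore give the following.

**Lemma 5.1** Let $t=\delta n$ be an integer. If $\delta=\delta_q+\epsilon$ with $\epsilon\ge0$, then
$$A_q(n,\delta)\le1+\frac{n}{2\epsilon n+1}.$$
If $2t\le n$, then $A_q(n,\delta)\le q^{n-2t}$. □

At the critical rate the HNN thus stores at most $n+1$ patterns. The MNN stores at least $n^{5/4-o(1)}$ with three levels, $n^{7/4-o(1)}$ with four, and $n^{(q+1)/4-o(1)}$ with any fixed $q$. Above the critical rate the comparison is between $O(1/\epsilon)$ and $\Omega_q(\epsilon^{-e_q})$.

The MNN also has an advantage at smaller omission rates, when the length is fixed and the number of levels grows. For $t=1$ the following exponent goes back to the semicross packings of Hickerson and Stein [7].

**Theorem 5.1** For integers $1\le t\le n/2$ there is a constant $c(n,t)>0$ such that, for all $q$,
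$$M_q(n,t/n)\ge c(n,t)\,q^{n-2t+1/2}\ge c(n,t)\sqrt q\,A_q(n,t/n).$$

**Proof.** Let $m=\lfloor\sqrt q\rfloor$, and use the levels $x_l=m\alpha_l+\beta_l$ with $0\le\alpha_l,\beta_l<m$. Consider the $4t-1$ checks
$$\sum_{l=1}^n\big(\alpha_lf'(l)+\beta_lf(l)\big),\qquad f(x)=1,x,\dots,x^{4t-2}.$$
Each takes $O_{n,t}(m)$ values. So some set of $\Omega_{n,t}(m^{2n-4t+1})$ patterns agrees on all checks.

Two of these patterns that differ in more than $2t$ positions satisfy part 1 of Lemma 2.1. Otherwise their differences lie in a set $S$ of exactly $2t$ positions. Let $a_l,b_l$ be the differences of their digits. For distinct $j,k\in S$ take
$$f(x)=(x-j)(x-k)\prod_{l\in S\setminus\{j,k\}}(x-l)^2.$$
The checks give $a_jf'(j)+a_kf'(k)=0$. The two derivatives are nonzero and have opposite signs. Hence the $a_l$ with $l\in S$ are all positive, all negative, or all zero.

In the first two cases one asymmetric distance is $2t>t$. In the last case, the polynomial $\prod_{l\in S\setminus\{j\}}(x-l)$ gives $b_j=0$ for every $j\in S$, so the patterns coincide. □

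## 6 Conclusion

Multi-level matchers can exploit cyclic differences between patterns, which have no binary counterpart. These differences do not let the exponential rate pass the first linear programming bound. At the critical rate, however, they raise the capacity from linear to a power of $n$ whose exponent grows with $q$.

Two gaps remain. We have not decided whether MNNs and HNNs have the same exponential rate for $q\ge3$. Also, for fixed $q$ our upper bound on $M_q(n,\delta_q+\epsilon)$ is quasi-polynomial in $1/\epsilon$, while the constructions are polynomial. The exact order is determined here only for priority matchers.

## References

[1] Aaltonen, M. Linear Programming Bounds for Tree Codes, *IEEE Trans. Info. Theory* **25**, 85–90, (1979).

[2] Bassalygo, L. A. New Upper Bounds for Error Correcting Codes, *Problems of Information Transmission* **1**(4), (1965).

[3] Fox, J., Sudakov, B. and Wigderson, Y. Color-Avoiding Directed Paths in Tournaments, arXiv:2512.10438, (2025).

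[4] Godsil, C. D. Krein Covers of Complete Graphs, *Australas. J. Combin.* **6**, 245–255, (1992).

[5] Gowers, W. T. and Long, J. The Length of an $s$-Increasing Sequence of $r$-Tuples, arXiv:1609.08688, (2016).

[6] Haagerup, U. A New Upper Bound for the Complex Grothendieck Constant, *Israel J. Math.* **60**, 199–224, (1987).

[7] Hickerson, D. and Stein, S. Abelian Groups and Packing by Semicrosses, *Pacific J. Math.* **122**, 95–109, (1986).

[8] Komlós, J. A Strange Pigeon-Hole Principle, *Order* **7**, 107–113, (1990).

[9] Lebedev, A., Lebedev, V. and Polyanskii, N. Two-Stage Coding over the Z-Channel, arXiv:2010.16362, (2020).

[10] Lu, K-L. and Revesz, P. Z. *The Capacity of Matcher Neural Networks*, University of Nebraska–Lincoln.

[11] McEliece, R. J., Rodemich, E. R., Rumsey, H. and Welch, L. R. New Upper Bounds on the Rate of a Code via the Delsarte–MacWilliams Inequalities, *IEEE Trans. Info. Theory* **23**, 157–166, (1977).

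[12] Navon, M. and Samorodnitsky, A. Linear Programming Bounds for Codes via a Covering Argument, *Discrete Comput. Geom.* **41**, 199–207, (2009).

[13] Newman, D. J. Rational Approximation to $|x|$, *Michigan Math. J.* **11**, 11–14, (1964).

[14] Polyanskii, N. and Zhang, Y. Codes for the Z-Channel, *IEEE Trans. Info. Theory* **69**, (2023).

[15] Wang, X., Budkuley, A. J., Bogdanov, A. and Jaggi, S. When Are Large Codes Possible for AVCs?, *Proc. IEEE Int. Symp. Information Theory*, (2019).

## A Appendix

For $0<\lambda<1$ write $(1-\zeta)^{-\lambda}=\sum_{k\ge0}b_k(\lambda)\zeta^k$. All these coefficients are positive. Let $\beta=(1-\lambda)\pi/2$. The function $e^{i\beta}(1-\zeta)^{-\lambda}$ has positive real part in the unit disc. By the Carathéodory–Toeplitz theorem, the Hermitian matrix
$$G^\lambda_{aa}=2\cos\beta,\qquad G^\lambda_{ab}=e^{i\beta}b_{b-a}(\lambda)\quad(a<b)\tag{5}$$
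is PSD, whatever its size.

**Proof of Lemma 4.2.** Take $\lambda=2/q$, so that $\beta=\pi/2-\varphi$ and $\operatorname{Re}(e^{i\beta}z)=-s(z)\sin\varphi$. The entrywise product of $G^\lambda$ with the given matrix has nonnegative sum. Therefore
$$\eta\sum_{k=1}^{N-1}(N-k)b_k(\lambda)\le N.$$
Including the term $k=0$, the sum is the coefficient of $\zeta^{N-1}$ in $(1-\zeta)^{-\lambda-2}$. This coefficient equals
$$N\prod_{j=2}^N\Big(1+\frac\lambda j\Big)\ge N\prod_{j=2}^N\Big(1+\frac1j\Big)^\lambda=N\Big(\frac{N+1}2\Big)^\lambda.$$
Hence $((N+1)/2)^{2/q}\le1+1/\eta$. □

**Proof of Lemma 4.3.** Let $g$ be the matrix. Put $\rho=\eta/2$ and $w_{ab}=g_{ab}/2+\rho$. Every off-diagonal entry can be written $re^{i\theta}$ with $0\le r\le1$ and $\varphi\le|\theta|\le\pi$. Call such points *admissible*.

Call a real-valued polynomial in $w,\bar w$ *positive* if its coefficients are nonnegative. For such an $F$, expanding in powers of $g$ and $\bar g$ shows that $(F(w_{ab})-F(\rho))_{a,b}$ is PSD. We shall construct a nonzero positive $F$, without constant term, such that
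$$F(w)\le0\quad\text{for all admissible }w\text{ with }|w|\ge\rho/2.\tag{6}$$
For $|w|\le\rho/2$ we have $F(w)\le F(\rho/2)\le F(\rho)/2$. Averaging over all entries then gives $F(\rho)\le F(\rho)/2+F(1)/N$. Consequently
$$N\le\frac{2F(1)}{F(\rho)}\le2\rho^{-\deg F}\le(4/\eta)^{\deg F}.\tag{7}$$

The polynomial has an even part, which is negative away from the real axis, and an odd part, which handles the negative real axis.

*The even part.* Using the coefficients of the Fejér–Korovkin kernel, put
$$R(w)=\sum_{j=1}^{q-1}\sin(j\varphi)\,w^j\bar w^{q-j},\qquad D(w)=\operatorname{Re}w^2-|w|^2\cos\varphi.$$
The polynomial $R$ is real-valued and positive. The recurrence for $\sin j\varphi$ gives $DR=\sin\varphi\,|w|^2\operatorname{Re}w^q$. Hence $DR^2$ is positive.

*The odd part.* For odd $k\ge3$, let $T_k$ be the Chebyshev polynomial and put
$$O(re^{i\theta})=r^kT_k(\cos\theta/\cos\varphi).$$
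Both $T_j'(x)$ and $xT_j(x)$ are nonnegative combinations of Chebyshev polynomials. Taylor's formula at $x$ shows that the same is true of $T_k(x/\cos\varphi)$, and only odd indices occur. Since $r^k\cos j\theta=|w|^{k-j}\operatorname{Re}w^j$, the polynomial $O$ is positive.

*Balancing the parts.* We use a product of Newman's type [13]. Set
$$L=\ln(4/\eta),\quad K=e^{\sqrt{L/q}},\quad J=\lceil\sqrt{qL}\,\rceil,\quad\Pi(r)=\prod_{j=1}^J(r+K^{-j}).$$
Let $\Pi_e$ and $\Pi_o$ be the even and odd parts of $\Pi$. Each $r\in[\rho/2,1]$ is within a factor $K$ of some $K^{-j}$. Thus $|\Pi(-r)|\le\frac{K-1}{K+1}\Pi(r)$, which gives
$$K^{-1}\le\Pi_o(r)/\Pi_e(r)\le K.\tag{8}$$

Let $k$ be the least odd integer with $k\varphi\ge4\ln K+2\ln2$. Then $k\ge3$ and $\cosh(k\varphi/2)\ge K^2$. With $\sigma=1-\cos\varphi$ and $r=|w|$, define
$$F=R^2\Big(r^{k-3}\Pi_e(r)\,D+\frac{\sigma}{K}\,\frac{\Pi_o(r)}r\,O\Big).$$
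The radial factors are polynomials in $w\bar w$ with nonnegative coefficients, so $F$ is positive. Since $R^2\ge0$, condition (6) follows once we show that
$$\Pi_e(r)(\cos2\theta-\cos\varphi)+\frac\sigma K\,\Pi_o(r)\,T_k\Big(\frac{\cos\theta}{\cos\varphi}\Big)\le0.\tag{9}$$
There are three cases.

* If $\varphi\le|\theta|\le\pi-\varphi$, then $\cos2\theta-\cos\varphi\le-\sigma$ and $|T_k|\le1$. Apply (8).
* If $\pi-\varphi\le|\theta|\le\pi-\varphi/2$, both terms of (9) are nonpositive.
* If $|\theta|\ge\pi-\varphi/2$, then $-\cos\theta/\cos\varphi\ge1/\cos(\varphi/2)\ge\cosh(\varphi/2)$. Hence $T_k\le-K^2$. Since $\cos2\theta-\cos\varphi\le\sigma$, we can apply (8) again.

Finally, $k\le1.28\sqrt{qL}+0.45q+2$, so
$$\deg F\le2q+k-1+J\le4q-1+3\sqrt{qL}.$$
Together with (7), this proves the lemma. □

**Proof of Lemma 4.4.** Raise the diagonal of the matrix $g$ to $1$. Let $Z_1,\dots,Z_N$ be jointly circularly symmetric complex Gaussians with $\mathbb E\bar Z_aZ_b=g_{ab}$, and put $\zeta_a=Z_a/|Z_a|$. Haagerup's identity [6] states that
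$$\mathbb E\,\bar\zeta_a\zeta_b=\kappa_{ab}\,g_{ab},\qquad\kappa_{ab}=\int_0^{\pi/2}\frac{\cos^2\theta\,d\theta}{\sqrt{1-|g_{ab}|^2\sin^2\theta}}\ge\frac\pi4.$$

Let $\ell(x)=2x/(q-1)-1$. Given the $\zeta_a$, choose levels $x_a$ independently with
$$\Pr(x_a=x\mid\zeta)=\frac1q\Big(1+\frac12\operatorname{Re}(\zeta_a\omega^{-x})+\nu\,\ell(x)\Big).$$
Make an independent copy of this whole family for each
$$\nu=\frac{j\eta}{3q},\qquad0\le j<\lceil\eta^{-1/2}\rceil.$$
Since $\nu\le\sqrt\eta/9$, the displayed probabilities are nonnegative. We obtain $N'$ variables, ordered first by $j$ and then by $a$.

A variable with parameter $\nu$ has $p=\nu\ell/q$ and $\mu=\delta_q+\nu(q+1)/(6q)$. So every pair has $B(p_a,p_b)\ge-\eta/(162q)$. We estimate the other terms of (3) in two cases.

* Within one copy, $\mu_a=\mu_b$. For $a\ne b$, only the frequencies $1$ and $q-1$ have nonzero covariance. These covariances are $\kappa_{ab}g_{ab}/16$ and its conjugate. Thus $\delta_qz^\circ_{ab}=\kappa_{ab}g_{ab}/(16q)$, and $\delta_qs(z^\circ_{ab})\ge\pi\eta/(64q)$ whenever $s(g_{ab})\ge\eta$.
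* Across copies, $z^\circ_{ab}=0$. The later copy has $\mu$ larger by at least $\eta/(18q)$.

In both cases $\Pr(x_b>x_a)\ge\delta_q+\eta/(25q)$ in the required direction.

Take $n$ independent samples as the positions of $N'$ patterns. By Hoeffding's inequality, a given pair has $h(X_b,X_a)\le(\delta_q+\eta/(50q))n$ with probability at most
$$\exp\big(-2n(\eta/50q)^2\big)\le N'^{-2}.$$
A union bound and Lemma 2.1 finish the proof. □

**Proof of Lemma 4.5.** *Part 1.* Take $\lambda=1-2/q\ge1/3$ in (5), so that $\beta=\varphi$. The coefficients $b_k=b_k(\lambda)$ decrease, while
$$kb_k=\lambda\prod_{j=1}^{k-1}(1+\lambda/j)$$
increases and is at least $\lambda k^\lambda$. Also $\sum_{k<N}b_k=Nb_N/\lambda$.

Let $v_1,\dots,v_{2N}$ have Gram matrix $G^\lambda$, and put $v=v_1+\dots+v_N$. Then $|v|^2\le2N^2b_N/\lambda$. For $a>N$ we have $\langle v,v_a\rangle=e^{i\varphi}r_a|v|$ with $r_a|v|\ge Nb_{2N}$. Since $b_{2N}\ge b_N/2$,
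$$r_a^2\ge\frac{\lambda b_{2N}^2}{2b_N}\ge\frac{\lambda b_N}8\ge\frac{N^{-2/q}}{72}.$$
Project $v_{N+1},\dots,v_{2N}$ onto the orthogonal complement of $v$, and let $g$ be half their Gram matrix. Then $g_{ab}=(G^\lambda_{ab}-r_ar_b)/2$. Because $s(e^{i\varphi})=0$, for $a<b$ we get
$$s(g_{ab})=r_ar_b/2\ge N^{-2/q}/144.$$

*Part 2.* Let $T$ be a skew conference matrix of order $N$. It is real and skew-symmetric, has entries $\pm1$ off the diagonal, and satisfies $T^2=-(N-1)I$. Such matrices arise from $T=(0)$ by the doubling
$$T\mapsto\begin{pmatrix}T&T+I\\T-I&-T\end{pmatrix}.$$
Take $g=I+iT/\sqrt{N-1}$ and use $\cot\varphi\ge1/\sqrt3$.

*Part 3.* We use the matrix associated with the Hermitian unital (compare [4]). On $\mathbb F_{m^2}^3$ take the form
$$H(u,v)=u_1\bar v_3+u_2\bar v_2+u_3\bar v_1,\qquad\bar x=x^m.$$
It has $m^3+1$ isotropic projective points, no two of them orthogonal. Choose a representative of each.

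Let $\chi$ be a multiplicative character of order three, with $\chi(0)=0$. Since $m\equiv2\pmod3$, it is trivial on $\mathbb F_m^*$ and satisfies $\chi(\bar x)=\overline{\chi(x)}$. So $S_{uv}=\chi(H(u,v))$ is Hermitian, with zero diagonal and cube roots of unity elsewhere.

For $u\ne v$, the ratio $(S^2)_{uv}/S_{uv}$ does not depend on the representatives. It is the same for all pairs, because the unitary group is doubly transitive on isotropic points. We compute it at $u=(1,0,0)$ and $v=(0,0,1)$.

The other points are $(b,a,1)$ with $b\ne0$ and $b+\bar b=a\bar a$, and each contributes $\chi(b)$. Every $b\in\mathbb F_m^*$ occurs once, and every $b\notin\mathbb F_m$ occurs $m+1$ times. The ratio is therefore
$$(m-1)-(m+1)(m-1)=m-m^2.$$

Thus $S^2=(m-m^2)S+m^3I$, and the eigenvalues of $S$ lie in $\{m,-m^2\}$. The matrix $g=I-S/m$ is PSD, with off-diagonal entries $-1/m$ or $e^{\pm i\pi/3}/m$. For $q\ge4$ we have $\cot\varphi\ge1$. Hence $g$ is $\eta$-separated with $\eta=(\sqrt3-1)/(2m)\ge1/(3m)$. □
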